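\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\V}{\mathbb V}
\newcommand{\tY}{\mathtt Y}
\newcommand{\tM}{\mathtt M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
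\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Loss of Fisher information for shape and periodicity of a signal in a degenerate diffusion with chaotic internal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic signal in white noise is fed into some components of a dynamical system, and only these components are observed. If the initial configuration is known exactly, they carry as much Fisher information about shape and periodicity as the noisy signal itself. We determine when this remains true asymptotically for a random initial configuration with a lower semicontinuous density. We assume bounded derivatives of the coefficients, a periodically stationary regime, a controllability condition, and that the Lyapunov exponents of the internal variables are non-zero and of both signs. For Hamiltonian internal dynamics the last assumption follows from the others. Information is retained in a direction of the parameter space if and only if that direction separates no two periodic inputs which give the same periodic output in the noise-free system. Otherwise the loss is bounded below by a positive constant, however concentrated the initial law may be. In an unpinned chain of rotors with cosine coupling, of any length, only the direction of a constant torque is retained. This holds whenever the chain has a stationary regime, in particular under a constant torque, and for two rotors under any periodic $C^2$ torque.
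\end{abstract}

{\small\noindent\textbf{Keywords:} Fisher information, partial observation, degenerate diffusion, periodic drift, Lyapunov exponents, homoclinic orbits}

\section{The model and the problem}\label{sect:intro}

Let $\tY=(\R/2\pi\Z)^{L'}\times\R^{L-L'}$, let $f\colon\R^N\times\tY\to\R^N$ and $g\colon\R^N\times\tY\to\R^L$, and let $S\colon\R\to\R^N$ be continuous and $T$-periodic. In the system
\begin{equation}\label{eq:ODE}
\dot x=f(x,y)+S(t),\qquad \dot y=g(x,y),
\end{equation}
the input $S$ acts on the \emph{adjustable variable} $x$, which in turn drives the \emph{internal variable} $y$. Adding white noise to the input gives
\begin{align}\label{eq:SDE}
\begin{split}
dX_t&=f(X_t,Y_t)\,dt+dZ_t,\\
dY_t&=g(X_t,Y_t)\,dt,\\
dZ_t&=S(t)\,dt+\sigma\,dW_t,
\end{split}
\end{align}
where $W$ is an $N$-dimensional Brownian Motion and $\sigma$ is an invertible matrix. This is Holbach's degenerate diffusion with internal variables \cite{Hol,Hol2}, in the case where $Z$ has constant volatility and no drift other than the signal. The task is to estimate the periodicity $T$ and a shape parameter $\theta$ of $S$ from $X$ alone.

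It is shown in \cite{Hol} that nothing is lost by observing only $X$, provided that the initial configuration is known exactly: one solves the second equation for $Y$ and then reads off $Z$ from the first. The experiment is therefore locally asymptotically normal with the Fisher information of $Z$. For that information see also \cite{IK,HK1,HK2}.

In practice, the initial value of a variable that cannot be observed is known at best approximately. One might expect $L$ unknown numbers to be irrelevant over a long time interval. The two main examples of \cite{Hol} behave very differently in this respect.

\begin{example}\label{ex:HH}
In the Hodgkin--Huxley system \cite[Example 1.1]{Hol}, two solutions of the internal equation along the same membrane potential approach each other at a uniform exponential rate. A wrong guess for $Y_0$ changes the reconstruction of $Z$ by a process of finite total variation on $[0,\infty)$. Asymptotically this has no effect on the normalized score.
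\end{example}

\begin{example}\label{ex:rotors}
Consider rotors $0,\ldots,K$, $K\ge1$, coupled in a row by cosine potentials and without pinning (compare \cite[Example 1.2]{Hol}, \cite{CEP}). Rotor $0$ receives the torque $S$ and is attached to a heat bath with friction $\gamma>0$. We observe its momentum $x$. For $1\le j\le K$ let $p_j$ be the momentum of rotor $j$ and $a_j\in\R/2\pi\Z$ its angle relative to rotor $0$. With $a_0=0$, $r_j=a_j-a_{j-1}$ and $r_{K+1}=0$, we have $y=(a,p)$ and
\[
f(x,y)=\sin a_1-\gamma x,\qquad \dot a_j=p_j-x,\qquad \dot p_j=\sin r_{j+1}-\sin r_j .
\]
The internal equation is Hamiltonian, so it does not contract.
\end{example}

Our main result reduces the statistical question to one about periodic solutions of the deterministic system \eqref{eq:ODE}. Informally, a direction in the parameter space is \emph{ambiguous} if it separates two periodic inputs that can produce the same periodic output $x$.

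\begin{framed}
\noindent\textbf{Result 1.} Suppose that $f,g$ have bounded derivatives, that $(X,Y)$ has a periodically stationary regime, that pairs of internal states are controllable in the sense of (A3) below, and that the internal Lyapunov exponents are non-zero and of both signs. Let the initial configuration have a lower semicontinuous density. Then $X$ asymptotically retains the full Fisher information in a given direction if and only if that direction is not ambiguous. In an ambiguous direction the loss has a positive lower bound that does not depend on the initial law.
\end{framed}

\noindent This is Theorem \ref{thm:main}. An arbitrarily small uncertainty about the starting point thus costs a fixed share of the information in every ambiguous direction. For Hamiltonian internal dynamics the assumption on the exponents is automatic (Proposition \ref{prop:Sp}), and this leads to Theorem \ref{thm:rotors}:

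\begin{framed}
\noindent\textbf{Result 2.} For such initial laws, a rotor chain of any length that has a periodically stationary regime loses information in every direction except those which add a constant to the torque. The regime exists if the true torque is constant, and for two rotors under every periodic $C^2$ torque.
\end{framed}

The loss is caused by \emph{homoclinic} internal trajectories. These are driven by the same path $X$ as the true one, leave it for a while, and return. The idea that such pairs obstruct inference is due to Lalley \cite{Lal} and Lalley and Nobel \cite{LN}, who showed that they prevent consistent recovery of the state of an autonomous system observed in Gaussian noise. See \cite{PJCB,OKB} for further results on filtering and smoothing of chaotic systems. In our problem the hidden dynamics is driven by the observation and is only non-uniformly hyperbolic. Homoclinic pairs have to be constructed, and a single pair is not enough, since we need a conditional variance that grows linearly in time. We obtain it without any rate of mixing, by showing that homoclinic excursions at different times interact summably. The use of local moves to bound a variance from below is familiar for Gibbs measures \cite{Gin}, and the form of the criterion is that of Liv\v{s}ic's theorem \cite{Liv}. The classical likelihood theory of hidden Markov models \cite{BR} does not apply, because $Y$ is deterministic given $X$ and $Y_0$.

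\section{Main results and applications}\label{sect:results}

A \emph{control} is a piecewise continuous function $\xi\colon[0,\tau]\to\R^N$ with $\tau\in T\N$. Let $\phi^\xi_t$ be the flow of $\dot y=g(\xi_t,y)$ and put $\phi^\xi:=\phi^\xi_\tau$. Let $\G$ be one of the groups $\mathrm{GL}^+(L)$, $\mathrm{SL}(L)$, $\mathrm{Sp}(L)$ of real $L\times L$ matrices, such that $D_yg$ takes values in its Lie algebra. Write
\[
\tM:=\{(y,y')\in\tY^2: y\ne y'\}.
\]
The control $\xi$ \emph{steers} $z=(y,y')\in\tM$ to $(\phi^\xi(y),\phi^\xi(y'))$. It is \emph{regular at $z$} if
\begin{equation}\label{eq:endpoint}
\xi\mapsto\big(\phi^\xi(y),\phi^\xi(y'),D\phi^\xi(y')\big)\in\tY\times\tY\times\G
\end{equation}
has a surjective derivative at $\xi$. A concatenation of controls is regular as soon as one of its pieces is. With $\Phi:=(X,Y)$, our assumptions are the following.

\begin{itemize}
\item[\textbf{(A1)}] \textbf{Smoothness:} $f$ and $g$ are $C^3$, with bounded derivatives of orders $1$, $2$ and $3$.
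\item[\textbf{(A2)}] \textbf{Periodic regime:} The grid chain $(\Phi_{mT})_{m\in\N_0}$ has an invariant probability measure $\mu$.
\item[\textbf{(A3)}] \textbf{Controllability:} Every $z\in\tM$ can be steered to every point of $\tM$ by a control that is regular at $z$.
\item[\textbf{(A4)}] \textbf{Saddle type:} In the stationary regime, the Lyapunov exponents $\lambda_1\ge\ldots\ge\lambda_L$ of $\dot v=D_yg(X_t,Y_t)v$ are non-zero, and $\lambda_1>0>\lambda_L$.
\end{itemize}
By (A3) the regime is unique and ergodic (Section \ref{sect:control}), so the exponents are deterministic.

\begin{defn}
For continuous $T$-periodic $s\colon\R\to\R^N$, a control $\xi$ and $z=(y,y')\in\tM$, let
\[
I_s(\xi,z):=\int_0^\tau s(t)^\top(\sigma\sigma^\top)^{-1}\Big(f\big(\xi_t,\phi^\xi_t(y)\big)-f\big(\xi_t,\phi^\xi_t(y')\big)\Big)dt .
\]
We call $s$ \emph{ambiguous} if $I_s(\xi,z)\neq0$ for some $z$ and some $\xi$ that steers $z$ to itself.
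\end{defn}

The difference in parentheses is the difference of the two inputs with which \eqref{eq:ODE} produces the output $\xi$ from $y'$ and from $y$. The functions that are not ambiguous form a vector space.

Now let $S=S_\theta(\cdot/T)$, where $\theta$ ranges over an open subset of $\R^D$ and $(\theta,r)\mapsto S_\theta(r)$ is $C^2$ and $1$-periodic in $r$. We fix the true value $(\theta,T)$ and need (A1)--(A4) only there. The local scales at time $t$ are $t^{-1/2}$ for $\theta$ and $t^{-3/2}$ for $T$. By Girsanov's Theorem, the normalized score $\cS_t$ for observation of $(X,Y,Z)$ on $[0,t]$ is given, for $h\in\R^{D+1}$, by
\begin{equation}\label{eq:score}
h^\top\cS_t=\frac1{\sqrt t}\int_0^t\Big(\sigma^{-1}\big(s_0(r)+\tfrac rt\,s_1(r)\big)\Big)^\top dW_r,
\end{equation}
where
\[
s_0=\sum_{i=1}^Dh_i\,\partial_{\theta_i}S_\theta(\cdot/T),\qquad s_1=-h_{D+1}T^{-2}S_\theta'(\cdot/T).
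\]
It is Gaussian, and its covariance converges to the Fisher information $\cI$ of \cite{Hol}. We call $h$ \emph{ambiguous} if $s_0$ or $s_1$ is.

Let $\P_\nu$ refer to an initial law $\nu$ of $\Phi_0$ that does not depend on the parameter. The score for observation of $X$ alone is the conditional expectation of $\cS_t$, so its normalized Fisher information is $\cJ^\nu_t:=\Cov_\nu\big(\E_\nu[\cS_t\,|\,X_{[0,t]}]\big)$, and
\begin{equation}\label{eq:loss}
h^\top(\cI-\cJ_t^\nu)h=\E_\nu\Var\big(h^\top\cS_t\,\big|\,X_{[0,t]}\big)+o(1).
\end{equation}

\begin{thm}[Information carried by $X$]\label{thm:main}
Grant (A1)--(A4) and let $h\in\R^{D+1}$.
\begin{enumerate}
\item[(i)] If $h$ is not ambiguous, then $h^\top\cJ^\nu_th\to h^\top\cI h$ for every absolutely continuous $\nu$.
\item[(ii)] If $h$ is ambiguous, there is $c>0$ such that every $\nu$ with a lower semicontinuous Lebesgue density satisfies
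\[
\limsup_{t\to\infty}h^\top\cJ^\nu_th\le h^\top\cI h-c .
\]
\end{enumerate}
\end{thm}

Suppose that $\cI$ is invertible, and let $h$ be the $i$-th column of $\cI^{-1}$. An estimator of the $i$-th coordinate of $(\theta,T)$ is \emph{efficient} for the full experiment if its rescaled error is $h^\top\cS_t+o_\P(1)$. By H\'ajek's Convolution Theorem, this characterizes the regular estimators that attain the variance $(\cI^{-1})_{ii}$.

\begin{cor}\label{cor:eff}
Grant (A1)--(A4), let $\cI$ be invertible, and let the $i$-th column of $\cI^{-1}$ be ambiguous. Then no estimator of the $i$-th coordinate based on $X$ is efficient for all initial configurations in a non-empty open set. This applies to the periodicity whenever $S'$ is ambiguous.
\end{cor}

\begin{proof}
Otherwise, for $\nu$ uniform on a small ball, $h^\top\cS_t$ differs from a function of $X_{[0,t]}$ by $o_{\P_\nu}(1)$. Since $(h^\top\cS_t)^2$ is uniformly integrable, truncating that function shows that \eqref{eq:loss} tends to zero, contrary to (ii). For the periodicity, $h_{D+1}=(\cI^{-1})_{D+1,D+1}>0$.
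\end{proof}

\begin{prop}[Hamiltonian internal dynamics]\label{prop:Sp}
If (A1)--(A3) hold with $\G=\mathrm{Sp}(L)$, then (A4) holds.
\end{prop}

\begin{thm}[Chains of rotors]\label{thm:rotors}
For all $K\ge1$ and $\gamma,\sigma>0$, Example \ref{ex:rotors} satisfies (A1) and (A3) with $\G=\mathrm{Sp}(2K)$, and $s$ is ambiguous if and only if it is not constant. Hence, under (A2), part (i) of Theorem \ref{thm:main} applies if $s_0$ is constant and $s_1=0$, and part (ii) applies to every other $h$. Assumption (A2) holds if $S$ is constant, and it holds for every periodic $S\in C^2$ if $K=1$.
\end{thm}

\begin{example}
1.) Let a chain of any length receive the torque $\theta\sin(2\pi t/T)$. At $\theta=0$, information about $\theta$ is lost for every $T$.

2.) For two rotors with $\cI$ invertible, no estimator of the periodicity based on the observed momentum is efficient on an open set of initial configurations.
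\end{example}

\begin{remark}
1.) Instability alone does not create ambiguity. If $g(x,y)=Ay+Bx$ on $\R^L$ with a hyperbolic matrix $A$, no control steers a point of $\tM$ to itself.

2.) We do not compute $\lim\cJ^\nu_t$ in case (ii), nor do we claim that it exists. A state-dependent drift for $Z$, which \cite{Hol} allows, would add the hidden variable $Z-X$ with vanishing exponents and is not covered.
\end{remark}

\section{Proofs and auxiliary results}\label{sect:proofs}

We grant (A1)--(A3) in Section \ref{sect:control}, and (A1)--(A4) in Sections \ref{sect:noloss}--\ref{sect:loss}.

\subsection{Controls and Lyapunov exponents}\label{sect:control}

Given $\Phi_0$, the drift of $X$ is a non-anticipating functional of $X$ of linear growth. So on bounded time intervals the law of $X$ is equivalent to that of $X_0+\sigma W$.

\begin{lem}\label{lem:control}
Let $\xi$ be regular at $z=(y,y')$ and steer $z$ to $\bar z$.
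\begin{enumerate}
\item[(i)] $\xi$ is a bounded almost everywhere limit of continuous controls, with any prescribed values at $0$ and $\tau$, which are regular at $z$ and steer $z$ to $\bar z$.
\item[(ii)] Let $\xi$ be continuous and let $O$ be a neighbourhood of $\xi$ in the uniform norm. Near $(\xi_\tau,\phi^\xi(y))$, Lebesgue measure is absolutely continuous with respect to $\P_{(\xi_0,y)}(X\in O,\Phi_\tau\in\cdot)$. On some non-empty open set, the product of Lebesgue and Haar measure is absolutely continuous with respect to the law of $(\Phi_\tau,D\phi^X_\tau(y'))$ under $\P_{(\xi_0,y')}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The derivative of \eqref{eq:endpoint} is integration against a bounded kernel. It therefore maps some finite-dimensional space $H$ of smooth functions with compact support in $(0,\tau)$ isomorphically onto the tangent space. If continuous $\xi^n$ converge to $\xi$ boundedly and almost everywhere, the restrictions of \eqref{eq:endpoint} to $\xi^n+H$ converge locally in $C^1$. The Inverse Function Theorem provides corrections in $H$ that tend to zero.

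(ii) Both random variables are $C^1$ functions of $X$ with surjective derivative at $\xi$. Choose a finite-dimensional Cameron--Martin subspace on which this derivative is bijective. Brownian Motion is the independent sum of a non-degenerate Gaussian vector in that subspace and a remainder. With positive probability the remainder is close to that of $\xi$. For all such remainders, a small ball in the subspace is mapped diffeomorphically onto a set containing a fixed neighbourhood of the image of $\xi$.
\end{proof}

By (A3) and this lemma, the grid chain is irreducible with respect to Lebesgue measure. Hence $\mu$ is unique, Lebesgue measure is absolutely continuous with respect to $\mu$, and the chain has a finite period \cite{MT}. Let $\P$ be the law of the stationary regime $(\Phi_t)_{t\in\R}$. It is ergodic under the shift by $T$, and under the shift by $MT$ for all large primes $M$. If $\nu$ is absolutely continuous, then $\P_\nu\ll\P$ on $[0,\infty)$, and in particular $(\Phi_{mT})_m$ is tight under $\P_\nu$.

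Oseledets' Theorem \cite{Arn} provides the unstable space $E^u_t$, which is a function of the past, and the stable space $E^s_t$, which is a function of the future. The next proof is Furstenberg's entropy argument \cite{Fur} (see also \cite{Led,Bax}), applied to a quotient.

\begin{proof}[Proof of Proposition \ref{prop:Sp}]
The spectrum is symmetric, so we only have to exclude that $0$ is an exponent, of multiplicity $2q>0$ say. In that case $E^u$ is isotropic, and its symplectic complement is the sum of $E^u$ and the Oseledets space of the exponent $0$. For an isotropic $F$ of the dimension of $E^u$, let $\hat F$ be its symplectic complement modulo $F$, with the quotient norm. A symplectic matrix $A$ induces a volume-preserving map $\hat F\to\widehat{AF}$. The corresponding map $v\mapsto Av/|Av|$ of unit spheres has Jacobian $|Av|^{-2q}$.

Choose $\tau$ such that the second claim of Lemma \ref{lem:control}(ii) holds on a set of starting points of positive $\mu$-measure. Put $F_n=E^u_{n\tau}$ and let $A_n$ be the derivative of the internal flow from $n\tau$ to $(n+1)\tau$. Draw $v_0$ uniformly from the sphere of $\hat F_0$ and set $v_{n+1}=A_nv_n/|A_nv_n|$. Let $\varrho_n$ be the conditional law of $v_n$ given $(\Phi_{n\tau},F_n)$, and let $e_n\ge0$ be its mean relative entropy with respect to the uniform law. By the Markov property, $\varrho_{n+1}$ is the conditional expectation of $A_n\varrho_n$ given $(\Phi_{(n+1)\tau},F_{n+1})$. Therefore
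\[
e_{n+1}+\E\KL(A_n\varrho_n\,|\,\varrho_{n+1})=e_n+2q\,\E\log|A_nv_n| .
\]
Since $e_0=0$ and $\E\log|A_{n-1}\cdots A_0v_0|\le o(n)$, Pinsker's inequality shows that $\E\|A_n\varrho_n-\varrho_{n+1}\|\to0$ in total variation along a subsequence.

The law of $(\Phi_{n\tau},F_n)$ does not depend on $n$. Passing to a further subsequence and using Lemma \ref{lem:control}(ii), we find one pair $(\varphi,F)$ and a non-empty open set $B\times O$ with
\[
\int_{B\times O}\big\|A\varrho_n(\varphi,F)-\varrho_{n+1}(\varphi',AF)\big\|\,d\varphi'\,dA\to0 .
\]
Let $A'$ be close to the identity with $A'F=F$. Comparing the integrand at $A$ and at $AA'$ gives $\|\varrho_n(\varphi,F)-A'\varrho_n(\varphi,F)\|\to0$. A weak limit point is thus invariant under a neighbourhood of the identity in $\mathrm{Sp}(\hat F)$, and hence under the whole group. Invariance under the unitary subgroup forces it to be the uniform law. But the uniform law is not preserved by non-orthogonal matrices.
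\end{proof}

\subsection{Directions without loss}\label{sect:noloss}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
1.) Let $s$ not be ambiguous. Two controls with the same endpoints in $\tM$ can be closed to loops by the same third control, so they give the same value of $I_s$. Hence there is a function $\Theta$ on $\tM$ with $I_s(\xi,z)=\Theta(\bar z)-\Theta(z)$ whenever $\xi$ steers $z$ to $\bar z$. Perturbing a regular control shows that $\Theta$ is locally bounded on $\tM$.

2.) We claim that $\Theta$ is bounded on $\tM\cap B^2$ for every closed ball $B\subset\tY$. Let $y\in B$ and $|v|=1$. By (A3), the pairs $(\phi^\xi(y),D\phi^\xi(y)v)$ cover a non-empty open product set. Choose a point in its first factor and a typical path of $X$ from there. Along this path, $Y_{mT}$ visits the interior of $B$ infinitely often and all vectors outside $E^s$ grow. Choose a vector outside $E^s$ in the second factor. By concatenation we get a control with $\phi^\xi(y)\in\operatorname{int}B$ and $|D\phi^\xi(y)v|>3$.

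By compactness there are $r>0$ and finitely many controls with the following property. Each pair with $y\in B$ and $0<|y'-y|<r$ is steered by one of them to a pair whose first point is in $B$ and whose distance lies between $2|y'-y|$ and $C|y'-y|$, with $|I_s|\le C|y'-y|$. Iterating, we reach a fixed compact subset of $\tM$, and the values of $|I_s|$ are dominated by a geometric series. This proves the claim.

3.) Let $(Y',W')$ be a conditionally independent copy of $(Y,W)$ given $X_{[0,t]}$. For multiples $a<b\le t$ of $T$ we have, on $\{Y_0\ne Y_0'\}$,
\[
\int_a^b(\sigma^{-1}s)^\top d(W'-W)=\Theta(Y_b,Y_b')-\Theta(Y_a,Y_a'),
\]
and otherwise the integral vanishes. By 2.) and tightness it is bounded in probability, uniformly in $a,b,t$. In \eqref{eq:score}, drop the last incomplete period and replace $r/t$ by a step function with $m$ steps at multiples of $T$. The error in $L^2$ is $O(1/m)+o(1)$. The two copies of the resulting Gaussian variable differ by $o_{\P_\nu}(1)$, hence by $o(1)$ in $L^2$. Letting $t\to\infty$ and then $m\to\infty$ shows that \eqref{eq:loss} tends to zero.
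\end{proof}

\subsection{Homoclinic trajectories}

Fix $0<\lambda<\min_i|\lambda_i|$. We use the Stable Manifold Theorem in the following form \cite[Theorems 4.1 and 5.1]{Rue}. For $\P$-almost every future $(\Phi_t)_{t\ge0}$ there is an embedded open $C^1$ disc $W^s\ni Y_0$ of dimension $\dim E^s$ such that
\[
\sup_{y\in W^s}\ \sup_{t\ge0}\ e^{\lambda t}|\phi_t^X(y)-Y_t|<\infty,
\]
and such that for $y\in W^s$ the tangent space $T_yW^s$ consists exactly of the $v$ for which $D\phi^X_t(y)v$ decays exponentially. Reversing time gives a disc $W^u$ for almost every past.

\begin{lem}\label{lem:homoclinic}
Let $s$ be ambiguous. With positive $\P$-probability, the equation $\dot y=g(X_t,y)$ has a solution $Y'$ on $\R$ such that
\begin{enumerate}
\item[(a)] $\sup_te^{\lambda|t|}|Y'_t-Y_t|<\infty$,
\item[(b)] no non-zero solution of $\dot v=D_yg(X_t,Y'_t)v$ decays exponentially in both time directions,
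\item[(c)] $I_s^\infty:=\int_\R s^\top(\sigma\sigma^\top)^{-1}\big(f(X_t,Y_t)-f(X_t,Y'_t)\big)dt\ne0$.
\end{enumerate}
\end{lem}

\begin{proof}
The event in question is an analytic set, hence measurable. Suppose that it is null.

1.) Let $\tau$ range over $T\N$ and $O$ over a countable base of $C([0,\tau];\R^N)$. Cut a path at $0$ and $\tau$ into a past ending at $\varphi_0$, a middle piece, and a future starting at $\varphi_1$. By the Markov property and Fubini's Theorem, the following holds for almost every past and all $(\tau,O)$. For $\P_{\varphi_0}(X\in O,\Phi_\tau\in\cdot)$-almost every $\varphi_1$ and $\P_{\varphi_1}$-almost every future,
\begin{equation}\label{eq:null}
\text{some middle piece with $X\in O$ joins $\varphi_0$ to $\varphi_1$ and gives a path outside the event.}
\end{equation}
Fix such a past, with a disc $W^u$, and write $\varphi_0=(x_0,y_0)$. By Lemma \ref{lem:control}(ii), the exceptional $\varphi_1$ that are reached by a regular control in $O$ form a Lebesgue null set. Avoiding countably many null sets, we can fix $\varphi_1=(x_1,y_1)$ and a future, with a disc $W^s$, such that \eqref{eq:null} holds whenever $O$ contains a regular control leading from $\varphi_0$ to $\varphi_1$.

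2.) By (A4) there are $y_0'\in W^u\setminus\{y_0\}$ and $y_1'\in W^s\setminus\{y_1\}$. Let $z$ be the base point of a loop with $I_s\ne0$. Steer $(y_0,y_0')$ to $z$, run through the loop once or not at all, and steer regularly to $(y_1,y_1')$. Insert this control between the past and the future. The solution $Y'$ through $y'_0$ satisfies (a), and it satisfies (c) for at least one of the two choices.

3.) By regularity, we can move $D\phi^\xi(y_0')$ through an open subset of $\G$ by small changes of $\xi$ that keep both endpoints. The matrices in $\G$ that map $T_{y_0'}W^u$ to a complement of $T_{y_1'}W^s$ are dense. Indeed, the condition is the non-vanishing of an analytic function, and it can be met; for $\mathrm{Sp}(L)$ this is because both spaces are Lagrangian. So we may assume that $\phi^\xi(W^u)$ meets $W^s$ transversally at $y_1'$, which is (b). By Lemma \ref{lem:control}(i), we may also assume that $\xi$ is continuous and runs from $x_0$ to $x_1$.

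The transversal intersection persists under uniformly small changes of $\xi$, and $I_s^\infty$ varies continuously. Hence, for a small $O\ni\xi$, every middle piece in $O$ that joins $\varphi_0$ to $\varphi_1$ gives a path in the event. This contradicts \eqref{eq:null}.
\end{proof}

\subsection{Local modifications of an orbit}

From now on $h$ is ambiguous. Let $\beta=\sup|D_yg|\ge\lambda$ and put
\[
\eps:=\frac{\lambda}{2000\beta},\qquad \Delta:=MT,\qquad \eta:=\frac{\lambda\Delta}{101},\qquad n:=\lceil t/\Delta\rceil ,
\]
where the large prime $M$ is chosen below. Let $F_k$ be the internal flow along $X$ over the block $[k\Delta,(k+1)\Delta]$. Its first three derivatives are bounded uniformly in $X$. An \emph{orbit} is a sequence $y=(y_0,\ldots,y_n)$ with $y_{k+1}=F_k(y_k)$. The true orbit $(Y_{k\Delta})_k$ is denoted by $Y$. Differences in $\tY$ are represented by shortest vectors in $\R^L$.

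\medskip\noindent\textbf{Likelihood and score.} Let $Y^{k,z}$ solve the internal equation on block $k$ starting from $z\in\tY$. With $u_r(z)=\sigma^{-1}(f(X_r,Y^{k,z}_r)+S(r))$, define
\begin{align*}
\Lambda_k(z)&:=\int_{k\Delta}^{(k+1)\Delta}u_r(z)^\top\sigma^{-1}dX_r-\frac12\int_{k\Delta}^{(k+1)\Delta}|u_r(z)|^2dr,\\
\Gamma(y)&:=-\sum_{k=0}^{n-1}\int_{k\Delta}^{t\wedge(k+1)\Delta}\big(s_0(r)+\tfrac rts_1(r)\big)^\top(\sigma\sigma^\top)^{-1}f(X_r,Y_r^{k,y_k})\,dr .
\end{align*}
Then $\sum_k\Lambda_k(y_k)$ is the log-likelihood of the initial value $y_0$, and $\sqrt t\,h^\top\cS_t-\Gamma(Y)$ is a function of $X_{[0,t]}$. The summands of $\Gamma$ are uniformly Lipschitz in $y_k$.

The field $\Lambda_k$ has a $C^1$ version \cite{Kun}. Its gradient at $Y_{k\Delta}+v$ is $O(|v|)$ plus an integral against $W$ whose integrand is bounded and Lipschitz in $v$. By Burkholder's inequality and Kolmogorov's criterion, the suprema of this integral over unit cubes have bounded means. Summing over cubes, we see that the non-negative $1$-Lipschitz function
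\[
\kappa_k(z):=\sup_{z'}\big(\log(1+|\nabla\Lambda_k(z')|)-|z'-z|\big)
\]
satisfies $\E e^{\kappa_0(Y_0)}<\infty$.

\medskip\noindent\textbf{Green's function.} For any sequence $y$ put $A_k=DF_k(y_k)$, and let $A_{k,m}$ be the product of these matrices, or of their inverses, that leads from index $m$ to index $k$. By Fubini's Theorem we can fix subspaces $U,V\subset\R^L$ such that, $\P$-almost surely along $Y$, each of the pairs $(U,E_0^s)$, $(E^u_0,V)$ and $(A_{n,0}U,V)$, $n\in\N$, is complementary. Define
\[
\V:=\{(v_0,\ldots,v_n):v_0\in U,\ v_n\in V\},\qquad
\cL_y\colon\V\to(\R^L)^n,\quad(\cL_yv)_k=v_k-A_{k-1}v_{k-1}.
\]
Elimination shows that $|\det\cL_y|$ is the Jacobian of the map $U\to V^\perp$ obtained by projecting $A_{n,0}$. If it is non-zero, let $P_m$ be the projection onto $A_{m,n}V$ along $A_{m,0}U$. The inverse $G_y$ of $\cL_y$ has the kernel
\begin{equation}\label{eq:green}
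G_y(k,m)=A_{k,m}P_m\quad(k\ge m),\qquad G_y(k,m)=-A_{k,m}(1-P_m)\quad(k<m).
\end{equation}
The \emph{weight} of such a non-degenerate orbit is
\[
w(y):=|\det\cL_y|^{-1}\exp\sum_{k=0}^{n-1}\Lambda_k(y_k).
\]

\medskip\noindent\textbf{Regularity at a site.} Put $g_m=|G_y(m+1,m)|+|G_y(m-1,m)|$ for $0<m<n$, and $g_0=g_n=\infty$. For $0\le m<n$ and a constant $\bar\kappa$, let
\[
b_m(y):=\min\big(1,(2e^{\lambda\Delta}g_m-1)^+\big)+(\kappa_m(y_m)-\bar\kappa)^+ .
\]
This is a Lipschitz function of $y_m$ and of two entries of $G_y$. A \emph{site} is an integer $j\in[n/3,2n/3]$. We set
\[
Q_j(y):=\max_I\Big(\sum_{m\in I}(b_m(y)-\eps)+\sqrt{\#I}\Big)\ \ge0,
\]
where $I$ ranges over the integer intervals in $[0,n-1]$ that have $j$ as an endpoint. For degenerate $y$ we put $Q_j(y)=\infty$. The square root will limit the number of sites that a local change can affect.

Let $G^\infty,b^\infty_m,Q_j^\infty$ be defined in the same way on $\Z$, along $Y$, with the Oseledets projections $P_m^\infty$ onto $E^s$ along $E^u$. As $M\to\infty$ we have $e^{\lambda\Delta}g_0^\infty\to0$ almost surely. We can therefore fix $M$, and then $\bar\kappa$, such that $\eta\ge\eps$ and $\E b_0^\infty<\eps$. By the Ergodic Theorem, $Q_0^\infty<\infty$ almost surely.

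\medskip
The rest of this subsection is deterministic. Constants $C,c$ may depend on the choices made so far and on a level $R$. They do not depend on $X$, on the orbits, on the sites, or on $n$, which is assumed large. For a site $j$, a sequence $v$ and a kernel $E$, write
\[
\br k:=\eta|k-j|,\qquad\|v\|_r:=\sup_ke^{r\br k}|v_k|,\qquad\|E\|_r:=\sup_m\|E(\cdot,m)\|_r .
\]
Then $\|Ev\|_r\le C\|E\|_r\|v\|_1$. Expanding a determinant into principal minors and using Hadamard's inequality gives
\begin{equation}\label{eq:det}
|\det(1+E)-1|\le\sum_{p\ge1}\frac{p^{p/2}}{p!}\big(C\|E\|_1\big)^p .
\end{equation}

\begin{lem}\label{lem:regular}
If $Q_j(y)\le R$, then
\[
|G_y(k,m)|\le Ce^{-100\eta|k-m|+\min(\br k,\br m)},\qquad|\nabla\Lambda_k(z)|\le Ce^{\br k+|z-y_k|}.
\]
In particular $\|G_y\|_{-1}\le C$, and $\|G_yv\|_{r-1}\le C\|v\|_r$ for $1\le r\le100$. The same bounds hold for $G^\infty$ if $Q_j^\infty\le R$.
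\end{lem}

\begin{proof}
The sum of the $b_l$ between $j$ and $k$ is at most $R+1+\eps|k-j|$. This gives the bound on $\nabla\Lambda_k$. Call $l$ good if $g_l\le e^{-\lambda\Delta}$. At most $C+\eps(|k-j|+|m-j|)$ indices between $k$ and $m$ are not good. Moving from $m$ towards $j$, and if necessary beyond, we meet a good index $l$ within $C+2\eps|m-j|$ steps. Since $|A_k^{\pm1}|\le e^{\beta\Delta}$, we have $|P_l|\le C$, and $P_m=A_{m,l}P_lA_{l,m}$ has norm at most $Ce^{4\eps\beta\Delta|m-j|}$.

In \eqref{eq:green}, each step from a good index multiplies norms by at most $e^{-\lambda\Delta}$, and every other step by at most $e^{\beta\Delta}$. Hence
\[
|G_y(k,m)|\le C\exp\big(-101\eta|k-m|+6\eps\beta\Delta(|k-j|+|m-j|)\big).
\]
Now use $6\eps\beta\Delta\le\eta/2$ and $|k-j|+|m-j|\le|k-m|+2\min(|k-j|,|m-j|)$.
\end{proof}

Two orbits $y,y'$, possibly equal, are \emph{$(j,R)$-partners} if $y'-y\in\V$ and
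\[
\rho_j(y,y'):=\max\big(Q_j(y),Q_j(y'),\|y'-y\|_{10}\big)\le R .
\]

\begin{lem}\label{lem:pairs}
For $(j,R)$-partners, the four quantities
\[
\|y'-y\|_{70},\qquad\|G_{y'}-G_y\|_{68},\qquad|\Gamma(y')-\Gamma(y)|,\qquad|\log w(y')-\log w(y)|
\]
are at most $C$. Distinct $(j,R)$-partners of $y$ have uniform distance at least $c$, and there are at most $C$ of them.
\end{lem}

\begin{proof}
Let $v=y'-y$. Taylor's formula gives $|(\cL_yv)_k|\le C|v_{k-1}|^2$ for $|k-j|\ge C$, and the remaining entries are bounded. Applying $G_y$ improves the decay rate of $v$ from $r$ to $2r-1$, and so from $10$ to $19$, $37$ and $73$. This gives the first bound. It also bounds the changes in $\Gamma$ and in $\sum_k\Lambda_k$.

Row $k$ of $\alpha:=\cL_{y'}-\cL_y$ has a single entry, of size $O(e^{-70\br k})$. Hence $\|\alpha G_y\|_{69}+\|\alpha G_{y'}\|_{69}\le C$. The identity $G_{y'}-G_y=-G_y\alpha G_{y'}$ gives the second bound. By \eqref{eq:det}, the ratio $\det\cL_{y'}/\det\cL_y=\det(1+\alpha G_y)$ is bounded, and by symmetry so is its inverse.

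Let $y',y''$ be partners of $y$ at a small uniform distance $\delta$, and put $v=y''-y'$. The first bound implies $\|v\|_{10}\le C\sqrt\delta$. Taylor's formula and Lemma \ref{lem:regular} for $y'$ give $\|v\|_{10}\le C\|v\|_{10}^2$. Thus $v=0$ if $\delta<c$. Partners are within $c/3$ of $y$ outside a bounded window around $j$, and within $R$ inside it, so their number is bounded.
\end{proof}

\begin{lem}[Shadowing]\label{lem:newton}
Let $\bar y$ be a sequence with defects $e_k=\bar y_k-F_{k-1}(\bar y_{k-1})$, and let $\bar G\colon(\R^L)^n\to\V$ be linear. Suppose that, for some $H\ge1$ and $\delta>0$,
\[
\|\bar G\|_{-1}\le H,\qquad\|\bar Gv\|_{r-1}\le H\|v\|_r\quad(r=18,20),\qquad\|e\|_{20}+\|\cL_{\bar y}\bar G-1\|_{20}\le\delta .
\]
If $H^2\delta\le c$, there is a non-degenerate orbit $y^*$ with $y^*-\bar y\in\V$ and
\[
\|y^*-\bar y\|_{19}\le2H\delta,\qquad\|G_{y^*}-\bar G\|_{17}\le CH^3\delta .
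\]
\end{lem}

\begin{proof}
The sequence $\bar y+\bar Gv$ is an orbit if $v=-e-(\cL_{\bar y}\bar G-1)v+\mathcal N(\bar Gv)$, where $\mathcal N$ is the quadratic Taylor remainder of the maps $F_k$. On the ball $\|v\|_{20}\le2\delta$ the right-hand side has Lipschitz constant at most $CH^2\delta\le1/2$, so there is a fixed point.

The kernel $E:=\cL_{y^*}\bar G-1$ satisfies $\|E\|_{18}\le CH^2\delta$. Hence $1+E$ has an inverse of norm at most $2$ for $\|\cdot\|_{18}$. So $\cL_{y^*}$ is invertible and $G_{y^*}-\bar G=-\bar G(1+E)^{-1}E$.
\end{proof}

Our test function for the conditional variance is $\Xi:=\sum_j\Xi_j$, summed over all sites, where
\begin{equation}\label{eq:Xi}
\Xi_j(y):=\sum_{y'}\big(R-\rho_j(y,y')\big)\sqrt{\frac{w(y')}{w(y)}}\,\big(\Gamma(y)-\Gamma(y')\big)
\end{equation}
and $y'$ runs through the $(j,R)$-partners of $y$. By Lemma \ref{lem:pairs}, $|\Xi_j|\le C$, so $\Xi$ may be of order $n$. The key estimate is that one local modification changes it only by a bounded amount.

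\begin{prop}\label{prop:influence}
If $y$ and $\tilde y$ are $(i,R)$-partners for some site $i$, then $|\Xi(y)-\Xi(\tilde y)|\le C$.
\end{prop}

\begin{proof}
We may ignore the sites $j$ for which $d:=|i-j|$ is below a large constant. Write $\br k'=\eta|k-i|$, so that $\br k+\br k'\ge\eta d$. Let $y'$ be a $(j,R)$-partner of $y$. We denote by $\cL,\cL',\tilde\cL$ and $G,G',\tilde G$ the operators belonging to $y,y',\tilde y$.

1.) \emph{The two modifications can be combined.} Put
\[
\bar y=y'+\tilde y-y,\qquad\bar G=G'+\tilde G-G,\qquad\alpha=\cL'-\cL,\qquad\tilde\alpha=\tilde\cL-\cL .
\]
The defects of $\bar y$ and the entries of $\zeta:=\cL_{\bar y}-\cL-\alpha-\tilde\alpha$ are mixed second differences of $F_k$ and $DF_k$. They are therefore $O(e^{-70\br k-70\br k'})$. Moreover,
\[
\cL_{\bar y}\bar G-1=\tilde\alpha(G'-G)+\alpha(\tilde G-G)+\zeta\bar G .
\]
By Lemmas \ref{lem:regular} and \ref{lem:pairs}, we can apply Lemma \ref{lem:newton} with $H=Ce^{\eta d}$ and $\delta=Ce^{-40\eta d}$. It gives an orbit $y^*$ with
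\begin{equation}\label{eq:glue}
\|y^*-\bar y\|_{19}+\|G_{y^*}-\bar G\|_{17}\le Ce^{-37\eta d}.
\end{equation}

2.) \emph{Their effects are almost additive.} We claim that, for $\Psi=\Gamma$ and for $\Psi=\log w$,
\begin{equation}\label{eq:additive}
|\Psi(y^*)-\Psi(\tilde y)-\Psi(y')+\Psi(y)|\le Ce^{-\eta d}.
\end{equation}
The $k$-th summands of $\Gamma$ and of $\sum_k\Lambda_k$ have Lipschitz constant $Ce^{\br k}$ at the points involved. Their mixed differences are thus at most
\[
Ce^{\br k}\big(\min(|y_k'-y_k|,|\tilde y_k-y_k|)+|y^*_k-\bar y_k|\big),
\]
which sums to $O(e^{-\eta d})$. For the determinants, note that $\cL'G\tilde\cL=\cL+\alpha+\tilde\alpha+\alpha G\tilde\alpha$. Hence
\[
\frac{\det\cL'\,\det\tilde\cL}{\det\cL\,\det\cL_{y^*}}=\det(1+E),\qquad E=\big(\alpha G\tilde\alpha-\zeta+\cL_{\bar y}-\cL_{y^*}\big)G_{y^*}.
\]
Here $\|G_{y^*}\|_{-1}\le Ce^{\eta d}$. Lemma \ref{lem:regular} at the site $i$ bounds the entries in row $k$ of $\alpha G\tilde\alpha G_{y^*}$ by $Ce^{2\eta d-70\br k-68\br k'}$. Together with the bound on $\zeta$ and \eqref{eq:glue}, this gives $\|E\|_1\le Ce^{-\eta d}$. Now \eqref{eq:det} completes the proof of \eqref{eq:additive}.

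3.) \emph{The cut-offs change summably.} By \eqref{eq:glue}, $\|y^*-\tilde y\|_{10}=\|y'-y\|_{10}+O(e^{-\eta d})$. By \eqref{eq:glue} and Lemma \ref{lem:pairs},
\begin{equation}\label{eq:b}
|b_m(\tilde y)-b_m(y)|+|b_m(y^*)-b_m(y')|\le Ce^{-17\br m'},\qquad|b_m(y')-b_m(y)|\le Ce^{-17\br m}.
\end{equation}
In particular, $y^*$ is a $(j,R')$-partner of $\tilde y$ for a constant $R'\ge R$.

Let $I$ be an interval that attains $Q_j$ for one of the four orbits. By \eqref{eq:b},
\[
\sum_{m\in I}(b_m(y)-\eps)+\sqrt{\#I}\ge-C .
\]
Let $J$ be the set of sites $j'$ with $Q_{j'}(y)\le R$. A point of $J\cap I$ splits $I$ into two intervals which share that endpoint, of lengths $l_1\le l_2$. The left-hand side above is then at most
\[
2R+1+\sqrt{l_1+l_2}-\sqrt{l_1}-\sqrt{l_2}\le2R+1-\tfrac12\sqrt{l_1}.
\]
So $l_1\le C$, and $I$ contains at most $C$ points of $J$. Let $p(j)\le d+1$ be the number of points of $J$ between $i$ and $j$. It follows that $\dist(i,I)\ge p(j)-C$, and \eqref{eq:b} yields
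\begin{equation}\label{eq:rho}
|\rho_j(\tilde y,y^*)-\rho_j(y,y')|\le Ce^{-\eta p(j)}.
\end{equation}
Note that $j\in J$, and that $\sum_{j\in J}e^{-\eta p(j)}\le C$.

4.) \emph{Summation.} Match a $(j,R')$-partner $y'$ of $y$ with a $(j,R')$-partner $y''$ of $\tilde y$ if $y'-y$ and $y''-\tilde y$ are uniformly $e^{-\eta d}$-close. By the separation in Lemma \ref{lem:pairs} at level $R'$, each orbit has at most one match. Assign the term zero in \eqref{eq:Xi} to partners with $\rho_j>R$.

By 1.), every non-zero term of $\Xi_j(y)$ has a match. By \eqref{eq:additive} and \eqref{eq:rho}, the two terms differ by at most $Ce^{-\eta p(j)}$. The same holds with $y$ and $\tilde y$ exchanged. There are boundedly many terms for each $j$, so summing over $j$ proves the proposition.
\end{proof}

\subsection{Directions with loss}\label{sect:loss}

For $c_0>0$ let $\mathcal B_j$ be the event that $Y$ has a $(j,R-1)$-partner $y'$ with $|\Gamma(y')-\Gamma(Y)|\ge c_0$.

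\begin{lem}\label{lem:density}
There are $R,c_0,c_1>0$ such that, with $\P$-probability tending to one, $\mathcal B_j$ occurs for at least $c_1n$ sites $j$.
\end{lem}

\begin{proof}
1.) Take $Y'$ from Lemma \ref{lem:homoclinic} for whichever of $s_0,s_1$ is ambiguous. Put $\alpha^\infty=\cL_{Y'}-\cL_Y$ on $\Z$, and consider the Banach space with norm $\|\cdot\|_{20}$ centred at $0$. By (a) and Lemma \ref{lem:regular}, $\|\alpha^\infty G^\infty\|_{99}<\infty$, so $\alpha^\infty G^\infty$ is compact on this space. If $(1+\alpha^\infty G^\infty)v=0$, then $G^\infty v$ is an exponentially decaying solution of the linearized equation along $Y'$, and (b) forces $v=0$. So $1+\alpha^\infty G^\infty$ is invertible.

By (c), $(I^\infty_{s_0},I^\infty_{s_1})\ne0$. Hence there are $R_0,c_0>0$, an interval $\mathtt J\subset[1/3,2/3]$ of positive length, and an event $\mathcal A$ of positive probability on which, for some $Y'$,
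\[
Q_0^\infty,\ \ \|Y'-Y\|_{100},\ \ \|(1+\alpha^\infty G^\infty)^{-1}\|\ \le R_0,\qquad|I^\infty_{s_0}+xI^\infty_{s_1}|\ge2c_0\quad(x\in\mathtt J).
\]
Let $\mathcal A_j$ be this event shifted to time $j\Delta$. By the Ergodic Theorem, it suffices to find $R$ such that $\P(\mathcal A_j\setminus\mathcal B_j)\to0$ uniformly in $j\in n\mathtt J$.

2.) We compare $G_Y$ with $G^\infty$. By Oseledets' Theorem and the choice of $U$, the distance between $A_{k,0}U$ and $E^u_{k\Delta}$ decays exponentially, while $|P^\infty_k|$ grows subexponentially. So
\[
\omega_k:=|P_k^\infty|^2\dist(A_{k,0}U,E^u_{k\Delta})
\]
is almost surely summable. Let $\omega'_k:=|P_k^\infty|^2\dist(A_{k,n}V,E^s_{k\Delta})$. Read backwards from $n$, this sequence is likewise summable, and its law does not depend on $n$. Perturbation of the projections gives $\min(1,|P_k-P_k^\infty|)\le C(\omega_k+\omega'_k)$.

Consequently $\sum_{k<n}|b_k(Y)-b_k^\infty|$ is bounded in probability, and its part over $[n/6,5n/6]$ tends to zero in probability. For intervals of length at least $n/6$, the expression defining $Q_j^\infty$ tends to $-\infty$ in probability, uniformly in the interval. It follows, uniformly in $j$, that $Q_j(Y)\le Q_j^\infty+1$ with probability tending to one, and that the entries of $G_Y-G^\infty$ at fixed distance from $j$ tend to zero in probability.

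3.) On $\mathcal A_j$, let $\bar y$ equal $Y'$ for $0<k<n$ and $Y$ for $k\in\{0,n\}$. Put $\alpha=\cL_{\bar y}-\cL_Y$. The following statements hold outside an event of vanishing probability, with constants depending on $R_0$.

We have $\|\alpha G_Y\|_{99}\le C$. By 2.) and dominated convergence, $\alpha G_Y$, extended by zero, is close to $\alpha^\infty G^\infty$ in operator norm. So $1+\alpha G_Y$ has an inverse of norm at most $2R_0$, and
\[
\bar G:=\cL_{\bar y}^{-1}=G_Y-G_Y(1+\alpha G_Y)^{-1}\alpha G_Y\quad\text{satisfies}\quad\|\bar G-G_Y\|_{19}\le C .
\]
The defects of $\bar y$ sit at $k=1$ and $k=n$, and $\|e\|_{20}\to0$. Lemma \ref{lem:newton} gives an orbit $y^*$ with $y^*-Y\in\V$, $\|y^*-\bar y\|_{19}\to0$ and $\|G_{y^*}-G_Y\|_{17}\le C$. Thus $\rho_j(Y,y^*)$ is bounded by a constant, which we take as $R-1$. Finally,
\[
\Gamma(y^*)-\Gamma(Y)=I^\infty_{s_0}+\tfrac jnI^\infty_{s_1}+o(1),
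\]
so $\mathcal B_j$ occurs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
1.) A lower semicontinuous density is a countable mixture of uniform densities on dyadic boxes. Revealing the box can only decrease the mean conditional variance. By Fatou's Lemma it suffices to treat $\nu$ uniform on a box $B_X\times B_Y$, with a constant $c$ that does not depend on the box. Since $\P_\nu\ll\P$, Lemma \ref{lem:density} holds under $\P_\nu$ with the same $R,c_0,c_1$.

2.) We reveal further data to make the posterior discrete. Represent $y_n$ in a fundamental domain of $\tY$. Call an orbit \emph{interior} if $y_0$ is at distance more than $n^{-2}$ from the boundary of $B_Y$, and $y_n$ is at distance more than $n^{-2}$ from the boundary of that domain. By averaging over translates, we can choose the domain so that $\P_\nu(Y\text{ is not interior})=O(n^{-2})$.

Let $\mathcal F$ be generated by $X_{[0,n\Delta]}$, the projection of $Y_0$ on $U^\perp$, and the projection of $Y_{n\Delta}$ on $V^\perp$. Given $X_{[0,n\Delta]}$, the density of $Y_0$ on $B_Y$ is proportional to $\exp\sum_k\Lambda_k(y_k)$. The map from $y_0$ to the two projections has Jacobian $|\det\cL_y|$, which is almost surely non-zero at $Y$. By the area formula, the conditional law $\pi$ of $Y$ given $\mathcal F$ lives on the countable set $\cO$ of non-degenerate orbits that start in $B_Y$ and have the revealed projections, and $\pi(y)$ is proportional to $w(y)$.

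3.) Let $\Xi^\cO$ be defined like $\Xi$, but using only partners in $\cO$. The endpoints of partners are exponentially close in $n$, and their differences lie in $U$ and $V$. So for large $n$ all partners of an interior orbit of $\cO$ belong to $\cO$, and $\Xi^\cO=\Xi$ at such an orbit. For every $\Psi\in L^2(\pi)$, symmetry gives
\begin{equation}\label{eq:form}
\E_\nu[\Xi^\cO\Psi\,|\,\mathcal F]=\frac12\sum_j\sum_{y,y'}\big(R-\rho_j(y,y')\big)\sqrt{\pi(y)\pi(y')}\,\big(\Gamma(y)-\Gamma(y')\big)\big(\Psi(y)-\Psi(y')\big),
\end{equation}
where the inner sum is over ordered pairs of $(j,R)$-partners in $\cO$. Recall from Lemma \ref{lem:pairs} that partners have comparable weights.

With $\Psi=1$ we get $\E_\nu[\Xi^\cO\,|\,\mathcal F]=0$. With $\Psi=\Gamma$ all terms are non-negative, so Lemma \ref{lem:density} yields, for large $n$,
\[
\E_\nu\big[\Xi^\cO\sqrt t\,h^\top\cS_t\big]\ge c\sum_j\P_\nu(\mathcal B_j,\ Y\text{ is interior})\ge c_2n .
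\]
With $\Psi=\Xi^\cO$ we use Proposition \ref{prop:influence} for pairs of interior orbits, and $|\Xi^\cO|\le Cn$ for the other pairs. This gives, for large $n$,
\[
\E_\nu\big[(\Xi^\cO)^2\big]\le Cn+Cn^2\,\P_\nu(Y\text{ is not interior})\le C_2n .
\]
The constants $c_2,C_2$ do not depend on the box. As $\Xi^\cO$ is orthogonal to all functions of $X_{[0,t]}$, the Cauchy--Schwarz inequality shows that
\[
\E_\nu\Var\big(h^\top\cS_t\,\big|\,X_{[0,t]}\big)\ge\frac{(c_2n)^2}{t\,C_2n}\ge\frac{c_2^2}{C_2\Delta}.
\]
In view of \eqref{eq:loss}, the proof is complete.
\end{proof}

\subsection{Chains of rotors}

\begin{proof}[Proof of Theorem \ref{thm:rotors}]
Assumption (A1) is clear. The field $g(x,\cdot)$ has the Hamiltonian $\cH-xP$, where
\[
\cH=\sum_{j=1}^K\big(p_j^2/2-\cos r_j\big),\qquad P=\sum_{j=1}^Kp_j .
\]

1.) \emph{Brackets.} Put $\{A,B\}=\sum_j(\partial_{p_j}A\,\partial_{a_j}B-\partial_{a_j}A\,\partial_{p_j}B)$ and $e_j=\exp(\mathrm ia_j)$. Let $\cQ$ be the complex span of the constants and of the ideal generated by $P$ in the Lie algebra generated by $\cH$ and $P$. We show that $\cQ$ contains every polynomial in the $p_j$ and $e_j^{\pm1}$.

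It contains $\{P,\cH\}=\sin r_1$ and $\{P,\sin r_1\}=\cos r_1$, and hence $e_1^{\pm1}$. If it contains $e_j^{\pm1}$ and $\sin r_j$, then it contains
\[
\{\cH,e_j^{\pm1}\}=\pm\mathrm ip_je_j^{\pm1},\qquad\{p_je_j,p_je_j^{-1}\}=-2\mathrm ip_j,
\]
and for $j<K$ also, in this order,
\[
\{p_j,\cH\}=\sin r_j-\sin r_{j+1},\qquad\{p_j,\sin r_{j+1}\}=-\cos r_{j+1},\qquad\{p_je_j,e_{j+1}e_j^{-1}\}=-\mathrm ie_{j+1}.
\]
By induction it contains all these functions. In particular it contains the potential energy, so it is closed under brackets with $\sum_jp_j^2/2$. At a single site we have
\[
\{pe^{\pm1},e^m\}=\mathrm ime^{m\pm1},\qquad\{p^2/2,p^le^m\}=\mathrm imp^{l+1}e^m,\qquad\{p^{l+1}e,e^{-1}\}=-\mathrm i(l+1)p^l .
\]
Hence $\cQ$ contains the space $\cP_j$ of all polynomials in $p_j,e_j^{\pm1}$. Suppose that it contains all polynomials $A$ in the first $j$ sites. Since $\{A,e_{j+1}e_j^{-1}\}=-\mathrm i(\partial_{p_j}A)e_j^{-1}e_{j+1}$, it contains all products $Ae_{j+1}$. For $B\in\cP_{j+1}$ we have $\{B,Ae_{j+1}\}=\mathrm iAe_{j+1}\partial_{p_{j+1}}B$, so it contains all polynomials in the first $j+1$ sites.

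2.) \emph{Controllability.} Such polynomials realize any gradient at $y$ together with any gradient and Hessian at $y'\ne y$. So the control system induced on $\tM\times\mathrm{Sp}(2K)$ satisfies the strong accessibility rank condition everywhere: the Lie ideal generated by its control field spans the tangent space. We use two classical facts.
\begin{itemize}
\item An analytic system with this property admits, from each point, a control at which the fixed-time endpoint map has a surjective derivative \cite{Son}.
\item A control-affine system with unrestricted controls on a connected manifold is controllable if its Lie algebra has full rank everywhere and the recurrent points of its drift are dense \cite[Chapter 8]{AS}.
\end{itemize}
The second fact applies on $\tM$ by Poincar\'e recurrence, since the drift preserves volume and $\cH$ has compact sublevel sets.

Let $y^+$ and $y^-$ be the equilibria for $\xi\equiv0$ with $p=0$, $\cos r_1=\pm1$, and $r_j=\pi$ for $2\le j\le K$. Starting from any $z\in\tM$, apply a regular control, steer to $(y^-,y^+)$, wait there, and steer to the target. The waiting time can be chosen so that the total duration lies in $T\N$. This proves (A3).

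3.) \emph{Ambiguity.} Constants are not ambiguous, because $\sin a_1=-\dot P$. Now let $s$ have a non-zero Fourier coefficient at a frequency $\omega\ne0$. With $\kappa_j=\cos r_j$ and $\kappa_{K+1}=0$, the linearization at $y^\pm$ is the cascade
\[
\dot{\hat r}_j=\hat p_j-\hat p_{j-1},\qquad\dot{\hat p}_j=\kappa_{j+1}\hat r_{j+1}-\kappa_j\hat r_j,\qquad\hat p_0:=\hat\xi .
\]
It is controllable. At $y^-$ all $\kappa_j$ equal $-1$, so there is no eigenvalue on the imaginary axis. Hence, for controls on $[0,T]$, the map $(\xi,y,y')\mapsto(\phi^\xi(y)-y,\phi^\xi(y')-y')$ is a submersion at $(0,y^-,y^+)$. Every $T$-periodic solution of the two linearizations with a common $\hat\xi$ is therefore tangent to a curve of true loops. It suffices to find one on which the derivative of $I_s$ is non-zero.

Set $\hat p_K=e^{\mathrm i\omega t}$ and solve the cascade backwards. This gives $\hat p_1=ue^{\mathrm i\omega t}$ and the linearized force $\kappa_1\hat r_1=ve^{\mathrm i\omega t}$, with $u,v$ independent of $\kappa_1=\pm1$, and $\hat\xi=(u\mp\mathrm i\omega v)e^{\mathrm i\omega t}$. Here $v\ne0$, since otherwise $-\omega^2$ would be an eigenvalue of the non-negative graph Laplacian of the path $1,\ldots,K$. Multiply the solution at $y^\pm$ by $(u\pm\mathrm i\omega v)z$, where $z\in\mathbb C$. The two controls then agree, and the forces differ by $2\mathrm i\omega v^2ze^{\mathrm i\omega t}$. For a suitable $z$, the real part of this function has a non-zero integral against $s$.

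Since $s_1$ has mean zero, it is constant only if it vanishes. The statement about Theorem \ref{thm:main} now follows from Proposition \ref{prop:Sp}.

4.) \emph{The stationary regime.} For $S\equiv0$, the Gibbs density proportional to $\exp(-2\gamma\sigma^{-2}(x^2/2+\cH))$ is invariant. For constant $S$, shift all momenta by $S/\gamma$.

For $K=1$ we use the averaging method of \cite{CEP}. Let $\mathcal G$ be the space-time generator and put $v=p-x$. Define
\[
\bar p=p-\frac{\cos a}v+\frac{\sin^2a-(\gamma x-S)\sin a}{v^3}+\frac{A(t,x,a)}{v^4},
\]
where $1/v$ is modified smoothly on $|v|<1$, and $A$ is the periodic function of $a$ with mean zero and
\[
\partial_aA=\gamma(\sin^2a-\tfrac12)-(S'+\gamma^2x-\gamma S)\sin a+\sigma^2\cos a .
\]
On $\{|p|\ge2|x|+2\}$, direct computation gives $\bar p=p+O(1)$ and
\[
\mathcal G\bar p=-\frac\gamma{2v^3}+O\Big(\frac{1+x^2}{v^4}\Big),\qquad\partial_x\bar p=O\Big(\frac{1+|x|}{v^2}\Big).
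\]
So $\mathcal G\bar p^6=-3\gamma p^2+O((1+x^2)|p|)$ on that set. Elsewhere $\mathcal G\bar p^6$ is bounded by a polynomial in $|x|$. For large $m$ it follows that
\[
\mathcal G(\bar p^6+x^{2m})\le C-\gamma p^2-x^2 .
\]
By Dynkin's formula, the time averages of $\E p_t^2$ are bounded. Since $|\dot p|\le1$ and $\sup_t\E X_t^2<\infty$, the averaged laws of the grid chain are tight. The chain is Feller, so the Krylov--Bogolyubov Theorem gives (A2).
\end{proof}

\end{document}
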